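# ON MINIMAX ESTIMATION OF A FRACTIONAL DERIVATIVE UNDER NONQUADRATIC LOSSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic signal is observed in small Gaussian white noise, and its derivative of order $-\frac12$ is to be recovered on the whole period. Golubev and Enikeeva found the minimax quadratic risk to second order. For ellipsoids whose coefficients grow at least at a power rate, we find the second-order minimax risk under every integrated symmetric monotone loss of at most exponential growth, in particular in every $L_p$ with $p<\infty$. One estimate attains all these risks. For Sobolev balls of any smoothness $\beta>0$ we also find the exact constant in the uniform norm, whose formula changes at $\beta=\frac32$, and the second-order term when $\beta>\frac32$. On these balls linear estimates attain the minimax risk to second order for $p\le2$, and do not attain it even to first order for $2<p\le\infty$.

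**Key words.** fractional derivative, second-order minimax risk, nonquadratic loss, uniform norm, log-correlated Gaussian process

## 1. Introduction

Let a real periodic function $f$ with zero mean be observed in the model

$$dx(t)=f(t)\,dt+\varepsilon\,dw(t),\qquad t\in[0,1],$$

where $w$ is a Wiener process and $\varepsilon\to0$. We wish to recover the Weyl derivative $f^{(-1/2)}$, which is obtained by multiplying the $m$th Fourier coefficient of $f$ by $(2\pi\mathrm im)^{-1/2}$.

It is convenient to work with coefficients. Put $\varphi_{2m-1}(t)=\sqrt2\cos2\pi mt$ and $\varphi_{2m}(t)=\sqrt2\sin2\pi mt$, and call $m$ the frequency of the indices $2m-1$ and $2m$. Let $\theta_k$ be the coefficients of $f$ in the system obtained from $\{\varphi_k\}$ by adding $\pi/4$ to all phases. Then $\sqrt\pi f^{(-1/2)}=\sum s_k\theta_k\varphi_k$, and the Sobolev restriction $\int_0^1[f^{(\beta)}]^2dt\le P$ reads $\sum a_k^2\theta_k^2\le1$, where

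$$s_{2m-1}=s_{2m}=(2m)^{-1/2},\qquad a_{2m-1}=a_{2m}=(2\pi m)^\beta/\sqrt P. \tag{1.1}$$

The order $-\frac12$ comes from the Wicksell problem [21] of recovering the distribution of sphere radii from a plane section; for pointwise estimation in that problem see [15], [14], [10]. At this order the variance of a projection estimate grows only logarithmically with the cut-off. Many estimates therefore have the same risk to first order, and one needs the next term to compare them.

Golubev and Enikeeva [12, Theorem 1] computed this term for the quadratic loss. Under a monotonicity assumption and two further conditions on the ellipsoid, they showed that the linear filter of Pinsker [19] is minimax up to $o(\varepsilon^2)$. The result was carried over to the Wicksell problem in [13], and adaptation was studied in [9]. A recent estimate of the remainder in Pinsker's theorem is given in [3]. All these works concern quadratic losses.

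For estimation of $f$ itself, exact constants in the uniform norm are known on Hölder classes [16], [7] and, in an adaptive setting, on Sobolev classes [20]. It is also known that linear estimates lose in rate when the loss has a larger integrability index than the class [18]. These results do not apply at the order $-\frac12$, where all frequency scales contribute equally to the error.

Our purpose is to extend the theorem of Golubev and Enikeeva beyond the quadratic loss. We show that their expansion governs a wide class of integral losses, provided a nonlinear correction is added to the filter. We then treat the uniform norm on Sobolev balls, where a different constant appears for $\beta<\frac32$, and we determine how much linear estimates lose in each $L_p$.

## 2. Statement of the problem and main results

As in [12], we allow general positive sequences $a_k$ and $s_k$. The observations are

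$$X_k=\theta_k+\varepsilon\xi_k,\quad k\ge1,\qquad \theta\in\Theta=\Big\{\theta\colon\sum a_k^2\theta_k^2\le1\Big\},$$

with independent standard Gaussian $\xi_k$. The function to be estimated is $v=\sum s_k\theta_k\varphi_k$. We assume that, for some $\alpha>0$ and $c_0>0$,

$$\lim_{k\to\infty}ks_k^2=1,\qquad a_l/a_k\ge c_0(l/k)^\alpha\quad\text{for all } l\ge k. \tag{2.1}$$

Then $v$ is continuous and $\|v\|_\infty^2\le C\sum a_k^2\theta_k^2$. Condition (2.1) covers the Sobolev case (1.1) for every $\beta>0$. Its second part holds with $\alpha=\frac12$ if $a_ks_k$ is nondecreasing, as is assumed in [12].

Let $\mu$ be the root of $\varepsilon^2\sum a_k^2\big(s_k/(\mu a_k)-1\big)_+=1$, and set

$$h_k=\Big(1-\frac{\mu a_k}{s_k}\Big)_+,\qquad \widetilde v=\sum h_ks_kX_k\varphi_k,\qquad L=\sum s_k^2h_k,\qquad\sigma^2=\varepsilon^2L .$$

Here $\widetilde v$ is the linear estimate of [12] and $\sigma^2$ is its maximal quadratic risk. We shall see that $L\to\infty$.

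Denote by $\mathcal W$ the class of even functions $\ell\ge0$ that are nondecreasing on $[0,\infty)$ and satisfy $\ell(x)\le Ce^{C|x|}$ for some $C$. Neither convexity nor continuity is required. For a jointly measurable estimate $\widehat v=\widehat v(t,X)$ put

$$R(\widehat v,\ell)=\sup_{\theta\in\Theta}\mathbf E_\theta\int_0^1\ell\Big(\frac{\widehat v(t)-v(t)}\sigma\Big)\,dt .$$

Throughout, $Z$ is a standard Gaussian variable.

**THEOREM 1.** *Let* (2.1) *hold. For every $\ell\in\mathcal W$, as $\varepsilon\to0$,*

$$\inf_{\widehat v}R(\widehat v,\ell)=\mathbf E\,\ell(Z)+O\Big(\frac{\log^2L}{L^2}\Big).$$

*The same expansion holds for $R(v^*,\ell)$, where the estimate $v^*$ is defined in* (3.5) *and does not depend on $\ell$.*

To compare this with [12], introduce the risks

$$R_p(\widehat v)=\sup_{\theta\in\Theta}\bigg(\frac{\mathbf E_\theta\|\widehat v-v\|_p^p}{\mathbf E|Z|^p}\bigg)^{2/p}\quad(0<p<\infty),\qquad R_\infty(\widehat v)=\sup_{\theta\in\Theta}\mathbf E_\theta\|\widehat v-v\|_\infty ,$$

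and let $r_p=\inf_{\widehat v}R_p(\widehat v)$. For $p=\infty$ the estimates are taken continuous in $t$. Theorem 1 with $\ell(x)=|x|^p$ gives

$$r_p=\varepsilon^2\sum s_k(s_k-\mu a_k)_++o(\varepsilon^2)\qquad\text{for every }0<p<\infty. \tag{2.2}$$

The case $p=2$ is Theorem 1 of [12], now without conditions (2.5) and (2.6) of that paper. In the Sobolev case (1.1), for all $\beta>0$ and $0<p<\infty$,

$$r_p=\frac{\varepsilon^2}{2\beta+1}\log\frac{(2\beta+1)P}{\pi^{2\beta}\varepsilon^2}+\varepsilon^2\Big(\gamma-\log2-\frac2{2\beta+1}\Big)+o(\varepsilon^2), \tag{2.3}$$

where $\gamma$ is Euler's constant. The term $-\log 2$, absent in [12], is due to the pairing of the weights in (1.1).

We turn to the uniform norm. Write $\Lambda=\log\varepsilon^{-2}$ and

$$K_\beta=\begin{cases}\dfrac{1+\sqrt{2\beta+1}}{8\beta},&0<\beta\le\frac32,\\[2mm] \dfrac1{2\beta+1},&\beta\ge\frac32.\end{cases}$$

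**THEOREM 2.** *In the Sobolev case* (1.1), *for every $\beta>0$,*

$$r_\infty=\varepsilon\big(\sqrt2\,K_\beta\Lambda+O(\log\Lambda)\big).$$

*If $\beta>\frac32$, then moreover*

$$r_\infty=\varepsilon\Big(\frac{\sqrt2\,\Lambda}{2\beta+1}-\frac3{2\sqrt2}\log\Lambda+O(1)\Big).$$

*Both expansions are attained by the estimate $v^\circ$ of section* 4.2.

For $\beta\le\frac32$ we do not determine the second-order term.

Finally, let $r_p^{\rm lin}$ be the infimum of $R_p$ over the linear estimates $\sum\psi_k(t)X_k$, where the functions $\psi_k$ are nonrandom and $\sum\psi_k^2(t)<\infty$ for each $t$.

**THEOREM 3.** *If* (2.1) *holds and $0<p\le2$, then $R_p(\widetilde v)=r_p+o(\varepsilon^2)$. In the Sobolev case* (1.1),

$$r_p^{\rm lin}=\varepsilon^2\Big(\frac\Lambda{2\beta+2/p}+O(\log\Lambda)\Big)\quad(2<p<\infty),\qquad r_\infty^{\rm lin}=\varepsilon\Big(\frac{\sqrt2\,\Lambda}{2\beta}+O(\log\Lambda)\Big).$$

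*Hence in this case $\lim r_p^{\rm lin}/r_p>1$ for all $\beta>0$ and $2<p\le\infty$.*

In the proofs $\varepsilon$ is sufficiently small. The positive constants $c,C$ may depend on the sequences $a_k,s_k$ and on the loss, but not on $\varepsilon$, $\theta$, or $t$.

## 3. Estimation under integral losses

### 3.1. An upper bound

We begin with the properties of the weights $h_k$. Let $N=\max\{k\colon h_k>0\}$.

**LEMMA 1.** *Under* (2.1) *we have $N\to\infty$, $L\sim\log N$, and*

$$1-h_k\le C(k/N)^{1/2}\quad(k\le N),\qquad s_k^2/a_k^2\le C\mu^2(N/k)^{1+2\alpha}\quad(k>N), \tag{3.1}$$

$$\sup_{\theta\in\Theta}\sum s_k^2(1-h_k)^2\theta_k^2\le\mu^2=\varepsilon^2\sum s_k^2h_k(1-h_k)\le C\varepsilon^2. \tag{3.2}$$

*If $\sum s_k^2|h_k'-h_k|\le C$, then the function $u=L^{-1}\sum s_k^2h'_k\varphi_k^2$ satisfies*

$$\|u-1\|_2=O(1/L),\qquad\|u-1\|_\infty=o(1). \tag{3.3}$$

*Proof.* Inequalities (3.1) follow from (2.1), since $1-h_k\le\mu a_k/s_k$ and $\mu a_N/s_N<1\le\mu a_{N+1}/s_{N+1}$. In particular, $\sum_{k\le N}s_k^2(1-h_k)\le C$.

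The first inequality in (3.2) follows from $s_k(1-h_k)\le\mu a_k$, and the equality is the equation for $\mu$ multiplied by $\mu^2$. Thus $\mu\le C\varepsilon$, so that $N\to\infty$ and $L=\sum_{k\le N}s_k^2+O(1)\sim\log N$.

Finally, uniformly in $t$,

$$L\,(u(t)-1)=\sum_{m\le N/2}(s_{2m-1}^2-s_{2m}^2)\cos4\pi mt+O(1).$$

The coefficients of this sum are $o(1/m)$, which gives (3.3). ∎

For $\ell\in\mathcal W$ put $\Psi(x,u)=\mathbf E\,\ell(x+\sqrt u\,Z)$. This function is smooth for $u>0$, is even in $x$, and satisfies $\Psi_u=\frac12\Psi_{xx}$. For $\frac12\le u\le2$, each of its derivatives is bounded by $Ce^{C|x|}$. Therefore $\Psi(x,u)=\Psi(0,u)+x^2\Psi_u(0,u)+O(x^4e^{C|x|})$. Expanding also in $u$, we get

$$\big|\Psi(x,u)-\mathbf E\,\ell(Z)-A(x^2+u-1)\big|\le C(u-1)^2+Cx^4e^{C|x|},\qquad \tfrac12\le u\le2. \tag{3.4}$$

Here $A=\Psi_u(0,1)\ge0$, because $\Psi(0,u)$ is nondecreasing.

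By (3.4), any loss behaves like the quadratic one wherever the bias is small compared with $\sigma$. We remove the large values of the bias by hard thresholding (cf. [8], [17]). Set

$$M_1=\lceil NL^3\rceil,\quad M_2=\lceil N^{1+1/\alpha}\rceil,\quad\lambda_1=24\,\varepsilon\log L,\quad\lambda_2=24\,\varepsilon\sqrt{\alpha^{-1}L\log L},$$

$$D_1=\sum_{k\le M_1}(1-h_k)s_kX_k\varphi_k,\qquad D_2=\sum_{M_1<k\le M_2}s_kX_k\varphi_k,$$

and define

$$v^*(t)=\widetilde v(t)+D_1(t)\mathbf 1\{|D_1(t)|>\lambda_1\}+D_2(t)\mathbf 1\{|D_2(t)|>\lambda_2\}. \tag{3.5}$$

**LEMMA 2.** *Under* (2.1), *$R(v^*,\ell)\le\mathbf E\,\ell(Z)+CL^{-2}\log^2L$ for every $\ell\in\mathcal W$.*

*Proof.* We omit the argument $t$. Let $\zeta_0=\widetilde v-\mathbf E\widetilde v$, and write $D_i=d_i+\zeta_i$ with $d_i=\mathbf ED_i$. With $d_3=\sum_{k>M_2}s_k\theta_k\varphi_k$ we have $v=\mathbf E\widetilde v+d_1+d_2+d_3$. Lemma 1 gives

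$$\|d_1\|_2^2\le\mu^2,\qquad\|d_2\|_2^2\le C\varepsilon^2L^{-3},\qquad\|d_3\|_\infty^2\le2\sum_{k>M_2}s_k^2/a_k^2\le C\varepsilon^2/N. \tag{3.6}$$

Since $\varphi_{2m-1}^2+\varphi_{2m}^2=2$, we have, uniformly in $t$,

$$\mathbf E\zeta_1^2\sim3\varepsilon^2\log L,\qquad\mathbf E\zeta_2^2\sim\varepsilon^2L/\alpha,\qquad0\le\mathbf E\zeta_0\zeta_1\le2\mu^2 .$$

Hence the event $\mathcal E=\{|\zeta_1|\le\lambda_1/3,\ |\zeta_2|\le\lambda_2/3\}$ has probability at least $1-4L^{-8}$. Also, $\kappa=\mathbf E\zeta_0\zeta_1/\mathbf E\zeta_1^2$ satisfies $0\le\kappa\le\frac12$ and $\kappa^2\mathbf E\zeta_1^2\le\mu^2$.

The variable $\zeta=\zeta_0-\kappa\zeta_1$ is independent of $(\zeta_1,\zeta_2)$, and $v^*-v=\zeta+W+Y$, where

$$W=\kappa\zeta_1-d_1+D_1\mathbf 1\{|D_1|>\lambda_1\},\qquad Y=D_2\mathbf 1\{|D_2|>\lambda_2\}-d_2-d_3 .$$

Consequently, the expected loss at the point $t$ equals $\mathbf E\Psi(x,u)$ with $x=(W+Y)/\sigma$ and $u=\mathbf E\zeta^2/\sigma^2$. Lemma 1 with $h_k'=h_k^2$, together with $\kappa^2\mathbf E\zeta_1^2\le C\varepsilon^2$, shows that this $u$ satisfies (3.3). By (3.2),

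$$\sigma^2\int_0^1(1-u)\,dt=\mu^2+\int_0^1\kappa^2\mathbf E\zeta_1^2\,dt\le C\varepsilon^2. \tag{3.7}$$

We always have $|W|\le\lambda_1+2|\zeta_1|$ and $|Y|\le\lambda_2+|\zeta_2|+|d_3|$. On $\mathcal E$, in addition,

$$|W|\le|\kappa\zeta_1-d_1|,\qquad|Y|\le|d_2|+|d_3|. \tag{3.8}$$

Indeed, the first relation is an equality if $|D_1|\le\lambda_1$. Otherwise $|d_1|\ge2\lambda_1/3$, and then $|W|=(1+\kappa)|\zeta_1|\le\lambda_1/2\le|\kappa\zeta_1-d_1|$. The same argument with $\kappa=0$ gives the second relation.

From (3.6)–(3.8),

$$\int_0^1\mathbf E[W^2;\mathcal E]\,dt\le\sigma^2\int_0^1(1-u)\,dt\le C\varepsilon^2,\qquad\int_0^1\mathbf E[Y^2;\mathcal E]\,dt\le C\varepsilon^2L^{-3}.$$

Applying the Cauchy–Schwarz inequality to the cross term, we obtain

$$\int_0^1\big(\mathbf E[x^2;\mathcal E]+u-1\big)\,dt\le CL^{-5/2}.$$

On $\mathcal E$ we have $|W|\le2\lambda_1=o(\sigma)$ and $|Y|\le C\sigma\sqrt{\log L}$. Since $|x|\le2\max(|W|,|Y|)/\sigma$, it follows that

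$$\int_0^1\mathbf E[x^4e^{C|x|};\mathcal E]\,dt\le\int_0^1\mathbf E\Big[\frac{C\lambda_1^2W^2}{\sigma^4}+e^{C\sqrt{\log L}}\frac{Y^2}{\sigma^2};\mathcal E\Big]dt\le\frac{C\log^2L}{L^2}.$$

Outside $\mathcal E$ we use $|x|\le C\sqrt{\log L}+(2|\zeta_1|+|\zeta_2|)/\sigma$. The variables $\zeta_i/\sigma$ are Gaussian with bounded variances, so the Cauchy–Schwarz inequality gives

$$\mathbf E[x^2+x^4e^{C|x|};\mathcal E^c]\le e^{C\sqrt{\log L}}L^{-4}.$$

Substituting the last three bounds and (3.3) into (3.4) proves the lemma. ∎

### 3.2. A lower bound

We use a contracted Gaussian prior, as in [19] and [12]. Truncating the loss makes further conditions on the ellipsoid unnecessary.

**LEMMA 3.** *Under* (2.1), *$\inf_{\widehat v}R(\widehat v,\ell)\ge\mathbf E\,\ell(Z)-CL^{-2}$ for every $\ell\in\mathcal W$.*

*Proof.* Define $\eta$ by $\eta\mu^2=\varepsilon^2N^{-1/4}$. Let the $\theta_k$ be independent centered Gaussian variables with variances $\varepsilon^2h_k/[(1+\eta)(1-h_k)]$. Then

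$$(1+\eta)\mu^2\sum a_k^2\theta_k^2=\sum c_kZ_k^2,\qquad c_k=\varepsilon^2s_k^2h_k(1-h_k),$$

with independent standard Gaussian $Z_k$. By Lemma 1, $\sum c_k=\mu^2$ and $\sum c_k^2\le C\varepsilon^4N^{-1}\log N$. Chebyshev's inequality yields $\mathbf P\{\theta\notin\Theta\}\le CN^{-1/2}\log N$.

The posterior variance of $\theta_k$ is $\varepsilon^2h_k'$, where $h_k'=h_k/(1+\eta(1-h_k))$, and

$$\sum s_k^2|h_k-h_k'|\le\eta\mu^2/\varepsilon^2=N^{-1/4}.$$

Thus the posterior law of $v(t)$ is Gaussian with variance $\sigma^2u(t)$, where $u$ satisfies (3.3) and $|\int u\,dt-1|\le N^{-1/4}$.

Put $\ell_N=\min(\ell,N^{1/4})$. This function is even and nondecreasing on $[0,\infty)$, so $\mathbf E\,\ell_N(x+\sqrt uZ)$ is smallest at $x=0$ (Anderson's inequality). Also $\ell-\ell_N\le N^{-1/4}\ell^2$. Hence, for every estimate,

$$R(\widehat v,\ell)\ge\int_0^1\mathbf E\,\ell_N(\sqrt{u}\,Z)\,dt-N^{1/4}\mathbf P\{\theta\notin\Theta\}\ge\int_0^1\Psi(0,u)\,dt-CN^{-1/4}\log N .$$

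It remains to use (3.4), (3.3), and $\log N\sim L$. ∎

Lemmas 2 and 3 together prove Theorem 1.

### 3.3. The risk on Sobolev balls

Under (1.1) the weight at frequency $m$ is $(1-(m/n)^{\beta+1/2})_+$ for some real $n\to\infty$. The equation for $\mu$ becomes

$$\frac{2\varepsilon^2(2\pi)^{2\beta}}P\sum_{m\le n}m^{2\beta}\Big[\Big(\frac nm\Big)^{\beta+1/2}-1\Big]=1 .$$

The sum is equivalent to $n^{2\beta+1}/(2\beta+1)$, whence $(2n)^{2\beta+1}\sim(2\beta+1)P/(\pi^{2\beta}\varepsilon^2)$. Moreover,

$$L=\sum_{m\le n}\frac1m\Big[1-\Big(\frac mn\Big)^{\beta+1/2}\Big]=\log n+\gamma-\frac2{2\beta+1}+o(1).$$

Together with (2.2), this gives (2.3).

## 4. Estimation in the uniform norm

In this section (1.1) holds and $\rho=\sqrt{2\beta+1}$. Note that $K_\beta=1/(4(\rho-1))$ for $\beta\le\frac32$.

Let $v_j$, $\widehat v_j$, and $G_j$ be the sums of $s_k\theta_k\varphi_k$, $s_kX_k\varphi_k$, and $s_k\xi_k\varphi_k$, respectively, over the frequencies $m<e^j$. Then $\widehat v_j=v_j+\varepsilon G_j$.

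### 4.1. Maxima of the noise

The process $G_j$ is stationary with covariance $\Phi_{e^j}$, where

$$\Phi_n(x)=\sum_{1\le m<n}\frac{\cos2\pi mx}m=\log\min(n,|x|^{-1})+O(1),\qquad n\ge1,\quad|x|\le\tfrac12. \tag{4.1}$$

To see (4.1), replace the cosine by 1 for $m\le1/|x|$ and sum the remaining terms by parts. Introduce the centering that goes back to Bramson [4],

$$b(u)=\sqrt2\,u-\frac3{2\sqrt2}\log(1+u).$$

We use the following theorem of Acosta [1, Theorem 1.1]. *Let $Y=Y_n$ be continuous centered Gaussian processes on $[0,1]$ such that*

$$\big|\mathbf EY(x)Y(y)-\log\min(n,|x-y|^{-1})\big|\le C_0$$

*for all $x,y$, and $\mathbf E(Y(x)-Y(y))^2\le C_0n|x-y|$ for $|x-y|\le1/n$. Then, for large $n$, with constants depending only on $C_0$,*

$$\mathbf P\{|\max Y-b(\log n)|\ge z\}\le Ce^{-cz},\qquad z\ge0. \tag{4.2}$$

Applying this to $\pm G_j$ on each half of the period, we get

$$\mathbf P\{\|G_j\|_\infty>b(j)+z\}\le Ce^{-cz},\qquad z\ge0,\quad j=0,1,\dots; \tag{4.3}$$

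bounded values of $j$ only affect $C$.

By linear interpolation, (4.2) also holds for a centered Gaussian vector $(\Gamma_1,\dots,\Gamma_n)$ with

$$\mathbf E\Gamma_i\Gamma_{i'}=\log\frac n{\max(1,|i-i'|)}+O(1). \tag{4.4}$$

An example is $\Gamma_i=G_{\log n}(i/(2n))$.

We also need the maximum over a small set. Bounds involving the square root of its relative size are given in [1] and [6]. To reach the threshold $\beta=\frac32$ we need a power arbitrarily close to one. We obtain it by the barrier method of [4].

**LEMMA 4.** *Let a nonrandom set $A$ be covered by $Q$ intervals of length $e^{-j}$, where $j\ge1$ is an integer.*

(a) *For fixed $\lambda>0$ and all real $z$,*
$$\mathbf P\Big\{\sup_A|G_j|>\lambda j/2+z\Big\}\le CQe^{-\lambda z}.$$

(b) *Fix $C_0$ and $\eta\in(0,\frac12)$. If $Q\le C_0e^{j-y}$ with $y\ge0$, then*
$$\mathbf P\Big\{\sup_A|G_j|>b(j)-\big(2^{-1/2}-\eta\big)y+z\Big\}\le Ce^{-cz},\qquad z\ge0.$$

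*Proof.* By symmetry it suffices to consider $G_j$ in place of $|G_j|$. For a smooth $F\ge0$ and an interval $I$,

$$\sup_IF\le\int_I\big(|I|^{-1}F+|F'|\big)\,dt. \tag{4.5}$$

For each $t$, the derivative $G_j'(t)$ is independent of $(G_i(t))_{i\le j}$, and $\mathbf E|G_j'(t)|\le Ce^j$. The law of the sequence $S_i=G_i(t)$ does not depend on $t$. It is a random walk with $S_0=0$ and $\mathbf ES_i^2=i+O(1)$. Its steps are independent centered Gaussian variables with variances between two positive constants.

Hence (4.5) with $F=e^{\lambda G_j}$ gives, for bounded $\lambda>0$ and any numbers $B_i$,

$$\mathbf E\Big[\sup_Ae^{\lambda G_j};\ \max_tG_i(t)\le B_i,\ i\le j\Big]\le CQ\,\mathbf E\big[e^{\lambda S_j};\ S_i\le B_i,\ i\le j\big]. \tag{4.6}$$

With $B_i=\infty$, Markov's inequality proves (a).

For (b) we need the classical ballot estimate. For any walk with steps as above and any $x,w\ge0$,

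$$\mathbf P\Big\{\max_{i\le n}S_i\le x,\ S_n\ge x-w\Big\}\le C(1+x)(1+w)^2(n+1)^{-3/2}. \tag{4.7}$$

We include a proof because the steps are not identically distributed. Let $T$ be the first time the walk exceeds $x$. A Gaussian step has bounded conditional mean overshoot over any nonnegative level, so optional stopping gives $\mathbf E[x-S_n;T>n]\le x+C$. Both $(x-S_n)_+$ and $\mathbf 1\{T>n\}$ are nonincreasing functions of the steps. By Harris's inequality, the last expectation is at least $c\sqrt n\,\mathbf P\{T>n\}$. Thus $\mathbf P\{T>n\}\le C(1+x)/\sqrt n$.

Now divide the steps into three nearly equal blocks. On the event in (4.7), the walk in the first block stays below $x$, and the reversed walk $S_{n-i}-S_n$ in the last block stays below $w$. Given these two blocks, the sum of the middle block must lie in an interval of length $w$, which has probability at most $Cw/\sqrt n$. Multiplying the three bounds proves (4.7).

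We may assume that $j$ is large, since otherwise $y$ is bounded for nonempty $A$ and (4.3) applies. Let $\lambda=b(j)/j\in[1,\sqrt2]$. By convexity, $b(i)\le\lambda i$ for $i\le j$. Take

$$B_i=\lambda i+H_i,\qquad H_i=z+C_1\log(1+\min(i,j-i)).$$

If $C_1$ is large enough, (4.3) shows that the event on the left of (4.6) fails with probability at most $Ce^{-cz}$.

Fix $\delta\in(0,\eta]$ with $4\delta C_1<1$. Exponential tilting by $e^{\lambda S_j}$ adds the mean $\lambda i+O(1)$ to $S_i$. Therefore

$$\mathbf E\big[e^{(\lambda+\delta)(S_j-b(j))};\ S_i\le B_i,\ i\le j\big]\le Ce^{-\lambda^2j/2}\,\mathbf E\big[e^{\delta S_j};\ S_i\le H_i+C,\ i\le j\big],$$

and $e^{-\lambda^2j/2}\le e^{-j}(1+j)^{3/2}$.

Split the last expectation according to the time $i$ at which the walk attains its maximum. Apply (4.7) before time $i$ with $x=w=H_i+C$. After time $i$, apply it with $x=0$ and sum over integer $w$ with weights $e^{-\delta(w-1)}$. The expectation is then at most

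$$C\sum_{i=0}^j\frac{e^{\delta H_i}(1+H_i)^3}{(i+1)^{3/2}(j-i+1)^{3/2}}\le Ce^{2\delta z}j^{-3/2}.$$

Now (4.6), with exponent $\lambda+\delta$, and Markov's inequality give, for all real $w$,

$$\mathbf P\Big\{\sup_AG_j>b(j)+w\Big\}\le Ce^{-cz}+Ce^{-y-(\lambda+\delta)w+2\delta z}.$$

Put $w=z-(2^{-1/2}-\eta)y$. Since $(\lambda+\delta)(2^{-1/2}-\eta)\le1$ and $\lambda-\delta\ge\frac12$, assertion (b) follows. ∎

### 4.2. An upper bound

Set

$$j_0=\lceil K_\beta\Lambda\rceil,\qquad j_1=\lceil\Lambda/(2\beta)\rceil,\qquad\tau=\max(1,\rho^2/4),\qquad w_j=\sqrt2\,\tau(j-j_0).$$

Start with $v^\circ_{j_0}=\widehat v_{j_0}$. For $j=j_0+1,\dots,j_1$, let $v_j^\circ(t)$ be the point of the interval

$$[\widehat v_j(t)-\varepsilon w_j,\ \widehat v_j(t)+\varepsilon w_j]$$

nearest to $v^\circ_{j-1}(t)$. The estimate is $v^\circ=v^\circ_{j_1}$, and it is continuous in $t$.

The idea of comparing resolution levels pointwise is taken from [17] and [11]. Our intervals, however, are narrower than the maximal noise and need not contain $v(t)$.

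**LEMMA 5.** *If $\beta\le\frac32$, then $R_\infty(v^\circ)\le\varepsilon(\sqrt2K_\beta\Lambda+C\log\Lambda)$. If $\beta>\frac32$, then $R_\infty(v^\circ)\le\varepsilon(b(j_0)+C)$.*

*Proof.* Let $\theta\in\Theta$ and $\Delta_l=v_{l+1}-v_l$. Then $\|\Delta_l\|_2^2\le Ce^{-(2\beta+1)l}$ and $\|\Delta_l'\|_2\le Ce^l\|\Delta_l\|_2$. Cover $[0,1]$ by $\lceil e^j\rceil$ adjacent intervals $I$ of length $e^{-j}$. By (4.5), $\sum_I\sup_I\Delta_l^2\le Ce^{-2\beta l}$ for $l\ge j$. Minkowski's inequality gives

$$\sum_I\sup_I|v-v_j|^2\le C_2^2e^{-2\beta j}. \tag{4.8}$$

In particular, $\|v-v_{j_1}\|_\infty\le C_2\varepsilon$.

Let $j(t)$ be the least $j\in[j_0,j_1]$ such that $|v(t)-v_i(t)|\le C_2\varepsilon$ for all $i\in[j,j_1]$, and let $A_j=\{t\colon j(t)=j\}$. These sets are nonrandom. For $j>j_0$ we have $|v-v_{j-1}|>C_2\varepsilon$ on $A_j$. By (4.8), $A_j$ is therefore covered by

$$Q_j\le Ce^{\Lambda-2\beta j} \tag{4.9}$$

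intervals of length $e^{-j}$.

At step $j=j(t)$ the error $|v_j^\circ(t)-v(t)|$ is at most $\varepsilon(C_2+|G_j(t)|+w_j)$. The projection of a number onto an interval lies between that number and any point of the interval. Hence at a later step $j$ the error is at most the larger of the preceding error and the distance from $v(t)$ to the $j$th interval. This distance does not exceed $\varepsilon(C_2+|G_j(t)|-w_j)_+$. Consequently,

$$\frac{\|v^\circ-v\|_\infty}\varepsilon\le C_2+\max\Big\{\max_{j_0\le j\le j_1}\big(\|G_j\|_\infty-w_j\big),\ \max_{j_0<j\le j_1}\big(\sup_{A_j}|G_j|+w_j\big)\Big\}. \tag{4.10}$$

Let $\beta\le\frac32$, so that $\tau=1$. For $\lambda=\sqrt2(\rho-1)$ we have the identity

$$\frac{\lambda j}2+\frac{\Lambda-2\beta j}\lambda+\sqrt2\,j=2\sqrt2\,K_\beta\Lambda .$$

By (4.3), (4.9), and Lemma 4(a), each variable under the maxima in (4.10) exceeds $\sqrt2K_\beta\Lambda+z$ with probability at most $Ce^{-cz}$. There are $O(\Lambda)$ such variables, and the first assertion follows.

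Let $\beta>\frac32$, so that $\tau>1$, and put $x=j-j_0$. Then $b(j)\le b(j_0)+\sqrt2x$ and $Q_j\le Ce^{j-4\tau x}$. Choose $\eta$ so small that $c'=\sqrt2(\tau-1)-4\tau\eta>0$. By (4.3) and Lemma 4(b), each of the variables with index $j$ in (4.10) exceeds $b(j_0)-c'x+z$ with probability at most $Ce^{-cz}$. Their overall maximum thus exceeds $b(j_0)+z$ with probability at most

$$C\sum_{x\ge0}e^{-c(z+c'x)}\le Ce^{-cz}.$$

Integration over $z$ proves the second assertion. ∎

### 4.3. A lower bound

We use two priors, which have the same form at low frequencies. Let $n$ be an integer with $\varepsilon^{-c}\le n\le c_1\varepsilon^{-2/(2\beta+1)}$, where $c_1$ is a small constant. For $m<n$, let the two coefficients of frequency $m$ be independent centered Gaussian variables with variance $\varepsilon^2(n/m-1)$. The remaining coefficients will be independent of these and will contribute at most $\frac12$ to $\sum a_k^2\theta_k^2$.

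The low frequencies contribute $\sum q_kZ_k^2$, where $\sum q_k\le C\varepsilon^2n^{2\beta+1}\le\frac18$ and $q_*=\max q_k\le Cn^{-\min(1,2\beta)}$. Since $\mathbf Ee^{xZ^2}\le e^{2x}$ for $0\le x\le\frac14$, we get

$$\mathbf P\{\theta\notin\Theta\}\le e^{-1/(16q_*)}=o(\varepsilon^2).$$

The functions $v$ are uniformly bounded on $\Theta$, so estimates may be truncated at a constant level without increasing their risk. Also $\mathbf E\|v\|_\infty^2\le C$ under the prior. By the Cauchy–Schwarz inequality,

$$r_\infty\ge\inf_{\widehat v}\mathbf E\|\widehat v-v\|_\infty-o(\varepsilon), \tag{4.11}$$

where $\mathbf E$ refers to the joint law of $\theta$ and $X$.

The low-frequency part of $v$ equals $\overline v+\varepsilon g$, where $\overline v$ is its posterior mean. Here $g$ is a centered stationary Gaussian trigonometric polynomial of degree less than $n$. It is independent of the pair formed by $X$ and the remaining coefficients. Its covariance is

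$$\sum_{m<n}\Big(1-\frac mn\Big)\frac{\cos2\pi mx}m=\Phi_n(x)+O(1). \tag{4.12}$$

By (4.2), $b(\log n)-C\le\mathbf E\|g\|_\infty\le C\Lambda$.

**LEMMA 6.** *For every $\beta>0$, $r_\infty\ge\varepsilon\big[b\big(\Lambda/(2\beta+1)\big)-C\big]$.*

*Proof.* Take the largest admissible $n$ and set the remaining coefficients to zero. By symmetry and convexity, $\mathbf E\|g+\psi\|_\infty\ge\mathbf E\|g\|_\infty$ for any fixed function $\psi$. Condition on $X$ and apply (4.11). ∎

For $\beta<\frac32$ this bound is not sharp. To improve it we need the maximum of $g$ over a separated set.

**LEMMA 7.** *Let $F$ consist of $J$ integers from $[0,n/2]$ at mutual distances at least $d$. Suppose that $d\ge\Lambda$, $Jd\ge n/80$, and $J\ge n^{c}$. Then*

$$\mathbf E\max_{j\in F}g(j/n)\ge\sqrt{2\log n\log J}-C\log\Lambda .$$

*Proof.* Denote by $g_1,\dots,g_J$ the values $g(j/n)$, $j\in F$, in increasing order of $j$. Take a vector $\Gamma$ of length $J$ satisfying (4.4). By (4.1) and (4.12), for $i\ne i'$,

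$$\mathbf E(g_i-g_{i'})^2\ge2(\log d+\log|i-i'|-C_3),\qquad\mathbf E(\Gamma_i-\Gamma_{i'})^2\le2(\log|i-i'|+C_3).$$

Since $\log d\ge2C_3$, the ratio of the right-hand sides is at least

$$\lambda^2=\frac{\log(Jd)-C_3}{\log J+C_3}=\frac{\log n}{\log J}+O(1/\Lambda).$$

The Sudakov–Fernique inequality [2, Theorem 2.2.3] states that, of two centered Gaussian vectors, the one with larger mean square increments has the larger expected maximum. Hence $\mathbf E\max g_i\ge\lambda\,\mathbf E\max\Gamma_i\ge\lambda(b(\log J)-C)$, which gives the claim. ∎

**LEMMA 8.** *If $\beta<\frac32$, then $r_\infty\ge\varepsilon(\sqrt2K_\beta\Lambda-C\log\Lambda)$.*

*Proof.* We divide the period into $n$ cells and, with probability $\frac12$, put a narrow peak at a random place in each cell. The height of the peaks is chosen by analogy with the exact recovery threshold in variable selection [5].

*The prior.* We have $1<\rho<2$. Put $U=(\rho-1)\Lambda/(2\rho)$ and $V=(2-\rho)\Lambda/(2(\rho-1))$. Then

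$$U+2\beta(U+V)=\Lambda,\qquad U=(\rho-1)^2(U+V),\qquad\rho(U+V)=2K_\beta\Lambda. \tag{4.13}$$

Take

$$n=\lfloor e^U\rfloor,\qquad l_0=\lceil\Lambda^2\rceil,\qquad M=\lfloor e^V\Lambda^{-2-1/\beta}\rfloor,\qquad\mathcal Y=\Big\{\frac i{Ml_0}\colon1\le i\le M\Big\}.$$

This $n$ is admissible by (4.13). The index $l$ will run over $l_0\le l<Ml_0$, and we put $D=\sum_l1/l=V+O(\log\Lambda)$.

For $0\le j<n$, let $\omega_j$ be uniform on $\{0,1\}$ and $y_j$ uniform on $\mathcal Y$, all independent. Write $e(x)=\exp(2\pi\mathrm ix)$. For $m=ln+\nu$ with $0\le\nu<n$, set

$$\theta_{2m-1}-\mathrm i\theta_{2m}=\frac\varepsilon{\sqrt n}\sum_{j=0}^{n-1}c_{jl}\,e(-\nu j/n),\qquad c_{jl}=\sqrt2\,\rho\,\omega_j\,l^{-1/2}e(-ly_j). \tag{4.14}$$

All other coefficients of frequency $m\ge n$ are zero. For each $l$ the transformation in (4.14) is $\varepsilon$ times a unitary one. Hence these coefficients contribute at most $C(nMl_0)^{2\beta}\varepsilon^2nD\le C/\Lambda$ to $\sum a_k^2\theta_k^2$, and (4.11) applies.

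*The height of a cell.* Let $x\in\mathcal Y$. At $t=(j+x)/n$, the part of $v/\varepsilon$ generated by (4.14) equals

$$\operatorname{Re}\sum_l\frac{e(lx)}{\sqrt l}\sum_{j'}c_{j'l}\,\frac1n\sum_{\nu}(1+\delta_\nu)\,e\Big(\frac{\nu(j-j')}n\Big),\qquad1+\delta_\nu=\Big(1+\frac\nu{ln}\Big)^{-1/2}e\Big(\frac{\nu x}n\Big).$$

The sequence $\delta_\nu$ starts at zero and has total variation at most $C/l_0$. Summation by parts gives

$$\sum_{j'}\Big|\frac1n\sum_\nu\delta_\nu\, e\Big(\frac{\nu(j-j')}n\Big)\Big|\le \frac{C\log n}{l_0}.$$

The terms containing $\delta_\nu$ therefore contribute at most $CD\,l_0^{-1}\log n\le C$. The remaining terms give $\sqrt2\rho\,\omega_j\sum_ll^{-1}\cos2\pi l(x-y_j)$, whose maximum over $x\in\mathcal Y$ is $\sqrt2\rho D\omega_j$.

Define

$$T_j=\varepsilon^{-1}\max_{x\in\mathcal Y}\,(v-\overline v)\Big(\frac{j+x}n\Big).$$

Bernstein's inequality $\|g'\|_\infty\le2\pi n\|g\|_\infty$ now yields

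$$\big|T_j-g(j/n)-\sqrt2\rho D\omega_j\big|\le\Delta:=C+2\pi\|g\|_\infty/l_0,\qquad\mathbf E\Delta\le C. \tag{4.15}$$

Given an estimate $\widehat v$, define $\widehat T_j$ in the same way, with $\widehat v$ in place of $v$. These are functions of $X$, and $|\widehat T_j-T_j|\le\|\widehat v-v\|_\infty/\varepsilon$.

*The posterior law of the peaks.* Invert the transformation (4.14) on the data. This gives observations $X_{jl}=c_{jl}+\zeta_{jl}$, where the real and imaginary parts of the $\zeta_{jl}$ are independent standard Gaussian variables. The cells are thus independent. Given $X$, the $\omega_j$ are independent with posterior odds

$$W_j=\frac1M\sum_{y\in\mathcal Y}\exp\big(\sqrt2\rho\,Y_j(y)-\rho^2D\big),\qquad Y_j(y)=\operatorname{Re}\sum_lX_{jl}\,l^{-1/2}e(ly).$$

Condition on $\omega_j=0$. Then $W_j$ has mean 1, so $W_j\le4$ with probability at least $\frac34$. The covariance of $Y_j$ is $\Phi_{Ml_0}-\Phi_{l_0}$, which on $\mathcal Y$ has the form (4.4) with $M$ points. By (4.2), $\max Y_j\ge\sqrt2V-C\log\Lambda$ with probability at least $\frac34$. In that case the largest summand alone gives

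$$W_j\ge q:=e^{-(\rho-1)^2V}\Lambda^{-C_4}$$

for a suitable constant $C_4>0$.

Call an index $j\le n/2$ *doubtful* if $q\le W_j\le4$. Unconditionally, these indices are doubtful independently, each with probability at least $\frac14$. By Chebyshev's inequality there are at least $n/10$ doubtful indices, except on an event of probability $O(1/n)$. For a doubtful index,

$$\mathbf P\{\omega_j=0\mid X\}\ge p_0:=\tfrac15,\qquad\mathbf P\{\omega_j=1\mid X\}\ge p_1:=q/2 .$$

*Selection of two families of cells.* Take a median of the numbers $\widehat T_j$ over the doubtful indices. Let $\mathcal S_0$ consist of the doubtful indices where $\widehat T_j$ is at least this median, and $\mathcal S_1$ of those where it is at most the median. Each set has at least $n/20$ elements.

For $\iota=0,1$ put $d_\iota=\lceil\Lambda^2/p_\iota\rceil$ and $J_\iota=\lfloor n/(40d_\iota)\rfloor$. Divide the first $2J_\iota d_\iota$ elements of $\mathcal S_\iota$ into consecutive groups of size $d_\iota$. From every second group choose the first index with $\omega_j=\iota$. Given $X$, some choice is impossible with probability at most $ne^{-\Lambda^2}$.

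Thus, with probability $1-O(1/n)$, we obtain sets $F_\iota\subset\mathcal S_\iota$ of $J_\iota$ indices at mutual distances at least $d_\iota$. By (4.13),

$$\log J_0=U+O(\log\Lambda),\qquad\log J_1=U-(\rho-1)^2V+O(\log\Lambda)=(\rho-1)^2U+O(\log\Lambda).$$

For $j\in F_1$ and $j'\in F_0$ we have $\widehat T_j\le\widehat T_{j'}$, and hence $2\|\widehat v-v\|_\infty/\varepsilon\ge T_j-T_{j'}$. By (4.15),

$$\frac2\varepsilon\|\widehat v-v\|_\infty\ge\sqrt2\rho D+\max_{j\in F_1}g(j/n)+\max_{j\in F_0}\big(-g(j/n)\big)-2\Delta .$$

The sets $F_\iota$, and the event that they exist, depend only on $X$ and the $\omega_j$. They are therefore independent of $g$. By Lemma 7, the expectation of the right-hand side with respect to $g$ is at least

$$\sqrt2\rho V+\sqrt2(\rho-1)U+\sqrt2\,U-C\log\Lambda=2\sqrt2\,K_\beta\Lambda-C\log\Lambda .$$

Multiplying by $1-O(1/n)$ and using (4.11) completes the proof. ∎

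Theorem 2 is the combination of Lemmas 5, 6, and 8.

## 5. Linear estimation

### 5.1. Upper bounds

**LEMMA 9.** *Under* (2.1), *$R_p(\widetilde v)\le\sigma^2+o(\varepsilon^2)$ for $0<p\le2$. Under* (1.1), *the upper bounds for $r_p^{\rm lin}$ in Theorem* 3 *hold for $2<p\le\infty$.*

*Proof.* Let $\ell(x)=|x|^p$. For $p<2$ we have $|x|^p=C_p\int_0^\infty(1-\cos xy)y^{-1-p}dy$ with $C_p>0$. Using $1-\cos xy\le x^2y^2/2$, we get

$$\Psi(x,u)-\Psi(0,u)=C_p\int_0^\infty(1-\cos xy)\,e^{-uy^2/2}y^{-1-p}dy\le x^2\Psi_u(0,u).$$

For $p=2$ the resulting inequality is an identity.

Take $x=(\mathbf E\widetilde v-v)/\sigma$ and $u=\operatorname{Var}\widetilde v/\sigma^2$. By Lemma 1, $\int(x^2+u)\,dt\le1$, $\int x^2dt\le C/L$, and $\Psi_u(0,u)=A+o(1)$ uniformly in $t$. Since $\Psi(0,u)$ is concave in $u$,

$$\int_0^1\Psi(x,u)\,dt\le\mathbf E|Z|^p+A\int_0^1(u-1+x^2)\,dt+o(1/L)\le\mathbf E|Z|^p+o(1/L).$$

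This proves the first assertion.

For $2<p\le\infty$ use $\widehat v_j$ with $j=\lceil(\Lambda+\log\Lambda)/(2\beta+2/p)\rceil$. Interpolating between $\|v-v_j\|_2\le Ce^{-(\beta+1/2)j}$ and (4.8), we obtain

$$\|v-v_j\|_p\le Ce^{-(\beta+1/p)j}\le C\varepsilon\Lambda^{-1/2}.$$

Now apply the triangle inequality, together with $\mathbf EG_j^2(t)=j+O(1)$ for finite $p$ and (4.3) for $p=\infty$. ∎

### 5.2. Lower bounds

**LEMMA 10.** *Under* (1.1), *the lower bounds for $r_p^{\rm lin}$ in Theorem* 3 *hold for $2<p\le\infty$.*

*Proof.* Let $\widehat v=\sum\psi_kX_k$ have finite risk, and put $B=\varepsilon\Lambda^2$. We may assume that

$$\sup_{\theta\in\Theta}\|\mathbf E_\theta\widehat v-v\|_p\le B, \tag{5.1}$$

since otherwise Jensen's inequality already gives the bound.

Let $p<\infty$ and $\chi_k=\langle\psi_k,\varphi_k\rangle/s_k$. Evaluating the risk at $\theta=0$, we find

$$R_p(\widehat v)\ge\varepsilon^2\int_0^1\sum\psi_k^2\,dt\ge\varepsilon^2\sum s_k^2\chi_k^2 .$$

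Let $I$ be the set of indices with frequencies in $[2^i,2^{i+1})$. For $y\in[0,1]$, put $\theta_k=c2^{-\beta i}s_k\varphi_k(y)$ on $I$ and $\theta_k=0$ elsewhere. This vector lies in $\Theta$ if $c$ is small.

Pair its bias with the kernel $\sum_{k\in I}\varphi_k(y)\varphi_k(t)$. The kernel is bounded in absolute value by $C\min(2^i,1/\operatorname{dist}(t-y,\mathbb Z))$, so its norm in $L_{p/(p-1)}$ is at most $C2^{i/p}$. Integrating over $y$ and using Hölder's inequality and (5.1), we obtain

$$\Big|\sum_{k\in I}s_k^2(1-\chi_k)\Big|\le CB\,2^{(\beta+1/p)i}.$$

Sum over all $i\ge0$ with $B2^{(\beta+1/p)i}\le1$, and use $\chi^2\ge1-2(1-\chi)$. This gives

$$\sum s_k^2\chi_k^2\ge\frac{\log(1/B)}{\beta+1/p}-C\ge\frac\Lambda{2\beta+2/p}-C\log\Lambda .$$

Let $p=\infty$. Then (5.1) means that $\sum a_k^{-2}(\psi_k(t)-s_k\varphi_k(t))^2\le B^2$ for every $t$. Let $j$ be the largest integer with $Be^{\beta j}\le1/\Lambda$, so that $j=\Lambda/(2\beta)+O(\log\Lambda)$.

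At $\theta=0$, take the conditional expectation of $\widehat v(t)/\varepsilon$ given the $\xi_k$ of frequencies below $e^j$. It differs from $G_j(t)$ by a centered Gaussian variable of variance at most $C\Lambda^{-2}$. On the grid $t=i/(2n)$, $1\le i\le n=\lceil e^j\rceil$, the expected maximum of the absolute differences is at most $C\Lambda^{-1}\sqrt{\log n}=o(1)$. The values of $G_j$ on this grid satisfy (4.4). Jensen's inequality and (4.2) therefore give $R_\infty(\widehat v)\ge\varepsilon(b(j)-C)$. ∎

Theorem 3 follows from Lemmas 9 and 10, relations (2.2) and (2.3), and Theorem 2, since $K_\beta<1/(2\beta)$.

## REFERENCES

[1] J. Acosta, *Tightness of the recentered maximum of log-correlated Gaussian fields*, Electron. J. Probab., 19 (2014); arXiv:1311.2000.

[2] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, New York, 2007.

[3] T. Allard, *Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem*, arXiv:2510.22441, 2025.

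[4] M. Bramson, *Maximal displacement of branching Brownian motion*, Comm. Pure Appl. Math., 31 (1978), pp. 531–581.

[5] C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov, *Variable selection with Hamming loss*, Ann. Statist., 46 (2018), pp. 1837–1875.

[6] J. Ding, R. Roy, and O. Zeitouni, *Convergence of the centered maximum of log-correlated Gaussian fields*, Ann. Probab., 45 (2017), pp. 3886–3928.

[7] D. L. Donoho, *Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery*, Probab. Theory Related Fields, 99 (1994), pp. 145–170.

[8] D. L. Donoho and I. M. Johnstone, *Ideal spatial adaptation by wavelet shrinkage*, Biometrika, 81 (1994), pp. 425–455.

[9] F. Enikeeva, *Adaptive minimax estimation of a fractional derivative*, Statist. Probab. Lett., 76 (2006), pp. 1441–1448.

[10] F. Gili, G. Jongbloed, and A. van der Vaart, *Adaptive and efficient isotonic estimation in Wicksell's problem*, arXiv:2310.05463, 2023.

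[11] A. Goldenshluger and A. Nemirovski, *On spatially adaptive estimation of nonparametric regression*, Math. Methods Statist., 6 (1997), pp. 135–170.

[12] G. K. Golubev and F. N. Enikeeva, *On the minimax estimation problem of a fractional derivative*, Theory Probab. Appl., 46 (2002), pp. 619–635.

[13] G. K. Golubev and F. N. Enikeeva, *Asymptotically efficient smoothing in the Wicksell problem under squared losses*, Problems Inform. Transmission, 37 (2001), pp. 24–45.

[14] G. K. Golubev and B. Y. Levit, *Asymptotically efficient estimation in the Wicksell problem*, Ann. Statist., 26 (1998), pp. 2407–2419.

[15] P. Groeneboom and G. Jongbloed, *Isotonic estimation and rates of convergence in Wicksell's problem*, Ann. Statist., 23 (1995), pp. 1518–1542.

[16] A. P. Korostelev, *An asymptotically minimax regression estimator in the uniform norm up to exact constant*, Theory Probab. Appl., 38 (1993), pp. 737–743.

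[17] O. V. Lepski, E. Mammen, and V. G. Spokoiny, *Optimal spatial adaptation to inhomogeneous smoothness: An approach based on kernel estimates with variable bandwidth selectors*, Ann. Statist., 25 (1997), pp. 929–947.

[18] A. S. Nemirovski, *Nonparametric estimation of smooth regression functions*, Soviet J. Comput. Systems Sci., 23 (1985), pp. 1–11.

[19] M. S. Pinsker, *Optimal filtration of square-integrable signals in Gaussian noise*, Problems Inform. Transmission, 16 (1980), pp. 120–133.

[20] A. B. Tsybakov, *Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes*, Ann. Statist., 26 (1998), pp. 2420–2469.

[21] S. D. Wicksell, *The corpuscle problem. A mathematical study of a biometric problem*, Biometrika, 17 (1925), pp. 84–99.
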